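# Logistic Contextual Bandits Without κ: Minimax Simple Regret and a Separation from Cumulative Regret

Claude

*Autonomous unpublished manuscript*

## Abstract

Existing guarantees for stochastic contextual logistic bandits with $K$ actions pay for the nonlinearity of the sigmoid in one of two ways. Either they depend on a constant $\kappa$ that is exponential in the norm of the unknown parameter, or their leading term carries a factor $\sqrt K$. We show that for simple regret neither is necessary. We give an efficient algorithm with simple regret $\tilde{\mathcal O}(\sqrt{\sigma_*^2d/T}+dK/T)$, where $\sigma_*^2\le 1/4$ is the average reward variance of the optimal action. The bound holds for every parameter and every feature map, with no boundedness assumption, and both terms are minimax optimal up to logarithms. This rate is specific to pure exploration: in the same model, an algorithm with worst-case cumulative regret $R$ has worst-case simple regret $\Omega(\min\{1,dK/R\})$, whatever policy it returns. Algorithms with optimal cumulative regret can therefore lose a factor $\sqrt K$, and we show that the same holds for all designs that ignore the rewards.

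## 1 Introduction

In a stochastic contextual logistic bandit, contexts arrive independently from an unknown distribution. For each one the learner picks one of at most $K$ actions and sees a binary reward, whose log-odds are linear in a known $d$-dimensional feature vector. After $T$ rounds it must return a policy. Its simple regret is the suboptimality of that policy on a fresh context.

Liu et al. (2026a) gave the first algorithms for this objective, with simple regret $\tilde{\mathcal O}(d/\sqrt T+\mathrm{poly}(d,\kappa)/T)$. Here $\kappa\approx e^S$, and $S$ is a known bound on the parameter norm. Their work raises two questions. First, the bound says nothing until $T$ exceeds $\kappa$. Can the optimal leading term be reached without this wait? Second, the rate $d/\sqrt T$ also follows from cumulative regret bounds by online-to-batch conversion. Does pure exploration ever give a better minimax rate?

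We answer both. Our algorithm, CoreLog, finds an $\varepsilon$-optimal policy from
$$\tilde{\mathcal O}\Big(\frac{d}{\varepsilon^2}+\frac{dK}{\varepsilon}\Big)$$
samples (Theorem 1), and this is optimal (Theorem 2). Neither $\kappa$, nor $S$, nor the size of the features appears, even inside a logarithm. The first term is the cost of a linear bandit. The second is the cost of the noiseless problem of locating a rewarding action. Thus the logistic problem is no harder than its two extreme cases combined. The algorithm looks at the rewards only once before the end and solves $\mathcal O(\log T)$ convex programs in total.

For the second question, we show that cumulative regret in the same model is $\Omega(\sqrt{dKT})$ when $T\ge dK$. Moreover, an algorithm that attains this rate has simple regret $\Omega(\sqrt{dK/T})$, however it chooses its final policy (Theorem 3). For $K=\sqrt{T/d}$ this is $(d/T)^{1/4}$, while CoreLog achieves $\tilde{\mathcal O}((d/T)^{1/2})$.

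Earlier results fall into two groups. The first uses self-concordance to move $\kappa$ into a lower-order term (Faury et al., 2020; Abeille et al., 2021; Liu et al., 2026a,b). For finitely many actions, Jun et al. (2021) and Bae & Lee (2026) improve the leading cumulative regret to $\tilde{\mathcal O}(\sqrt{dT})$, still under a norm bound and a slope bound $1/\kappa$. The second group treats the model as a generic function class (Foster & Krishnamurthy, 2021; Simchi-Levi & Xu, 2022; Neu et al., 2022). This avoids $\kappa$ but gives the rate $\sqrt{dK/T}$. Up to logarithms, our bound improves on that rate whenever it is nontrivial. The first group remains preferable when $\kappa$ is small and $K$ is very large.

The upper bound rests on three ideas. First, a pilot fit supplies coordinates in which the parameter has polynomial norm, whatever its original size. Second, we run maximum-uncertainty sampling against a *core* of the data, a subsample in which no point has high leverage. Third, and most importantly, we split the error of logistic regression on such data into unbiased noise and a much smaller remainder. The pointwise bounds of Jun et al. (2021) need leverage of order $1/d$. Our decomposition needs no dimension-dependent bound on leverage, and it tolerates points whose variance the pilot has badly overestimated.

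## 2 Preliminaries

### 2.1 Notation

We write $\|x\|_A^2=x^\top Ax$, and $a\lesssim b$ if $a\le Cb$ for a universal constant $C$. The sigmoid is $\mu(z)=1/(1+e^{-z})$, with derivative $\dot\mu=\mu(1-\mu)$. For Bernoulli means $p,q$, the relative entropy is $\mathrm{kl}(p,q)$ and the squared Hellinger distance is
$$h^2(p,q)=(\sqrt p-\sqrt q)^2+(\sqrt{1-p}-\sqrt{1-q})^2\le2 .$$
A maximum over an empty set is zero. All maps are assumed measurable.

### 2.2 Problem Setup

In round $t$ the learner observes $S_t\sim\nu$ and chooses $A_t\in\mathcal A(S_t)$. Every action set has at most $K$ elements, with $K\ge2$. Writing $x_t=\phi(S_t,A_t)\in\mathbb R^d$, the reward is $X_t\sim\mathrm{Ber}(r(x_t))$, where $r(x)=\mu(x^\top\theta_*)$. The learner knows $\mathcal A$ and $\phi$ but not $\nu$ or $\theta_*$. **We assume nothing else about $\nu$, $\phi$ or $\theta_*\in\mathbb R^d$.**

A policy has value $v(\pi)=\int r(\phi(s,\pi(s)))\,\nu(ds)$ and simple regret $\mathfrak R(\pi)=v(\pi^*)-v(\pi)$, where $\pi^*$ is optimal. The cumulative regret is $Tv(\pi^*)-\mathbb E\sum_tX_t$. Set
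$$w_*(x)=\dot\mu(x^\top\theta_*),\qquad \sigma_*^2=\int w_*(\phi(s,\pi^*(s)))\,\nu(ds).$$
The quantity $\sigma_*^2$ is the contextual analogue of $1/\kappa_*$ in Abeille et al. (2021). For a function $f\ge0$ of the feature vector, we abbreviate
$$\mathsf M[f]=\int\max_{a\in\mathcal A(s)}f(\phi(s,a))\,\nu(ds).$$

Fix $\delta\in(0,1/2]$ and let $L=\log(T/\delta)$. In the upper bound we may assume $T\ge C_0dKL^4$ for a large universal $C_0$, since otherwise Theorem 1 holds for any policy. "W.h.p." means with probability at least $1-Ce^{-L}$.

### 2.3 Logistic Regression

For feature vectors $\psi_i$ and labels $X_i$, the regularized negative log-likelihood is
$$\mathcal L^\lambda(\theta)=\frac\lambda2\|\theta\|^2+\sum_i\Big(\log(1+e^{\psi_i^\top\theta})-X_i\psi_i^\top\theta\Big).$$
It is convex. For $\lambda=0$ the infimum need not be attained, so we only ask for approximate minimizers.

## 3 Algorithms and Results

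We first describe the algorithm and its guarantee, and then the lower bounds. All proofs are in the appendix.

### 3.1 Uncertainty Maximization over Cores

The algorithm uses the parameters
$$n=\lfloor T/3\rfloor,\quad \lambda=T^{-8},\quad \ell_j=\frac{2^{-j}}{600KL^2},\quad J=\lfloor\log_2(T\ell_0)\rfloor,\quad m=\Big\lfloor\frac n{J+1}\Big\rfloor .$$
Note that $J\lesssim L$ and $1/T\le\ell_J<2/T$.

**The pilot.** After $n$ rounds of uniform play, compute any $\theta_0$ with $\mathcal L^0(\theta_0)\le\inf\mathcal L^0+1/(6n)$ on the data $(x_t,X_t)_{t\le n}$. Put
$$r_0(x)=\mu(x^\top\theta_0),\qquad w_0(x)=\dot\mu(x^\top\theta_0),\qquad W=\sum_{t\le n:\ w_0(x_t)\ge1/n}x_tx_t^\top .$$
Call $x$ *tame* if $xx^\top\preceq dW$. For tame $x$ let $\psi(x)=(W^+)^{1/2}x$, where $W^+$ is the pseudoinverse. Then $\|\psi(x)\|^2\le d$ and $x^\top\theta_*=\psi(x)^\top\vartheta$, where $\vartheta=W^{1/2}\theta_*$. Let $\eta(x)=h^2(r_0(x),r(x))$ be the pilot's error.

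**Lemma 1 (Pilot).** *W.h.p.,*
$$\mathsf M[\eta]\lesssim \frac{dKL}T,\qquad \mathsf M[w_0\mathbf 1\{\text{not tame}\}]\lesssim\frac{dKL}T,\qquad\|\vartheta\|^2\le T^7 .$$

So the features that matter are tame, and in the coordinates $\psi$ all norms are polynomial. The pilot's own guarantee gives only simple regret $\tilde{\mathcal O}(\sqrt{dK/T})$. The remaining rounds remove the factor $\sqrt K$.

**Cores.** For a finite family $\mathcal I$ of vectors $\psi_i$ with weights $w_i>0$, let
$$H(\mathcal I)=\lambda I+\sum_{i\in\mathcal I}w_i\psi_i\psi_i^\top .$$
Call $\mathcal I$ *$\ell$-stable* if $\|\psi_i\|^2_{H(\mathcal I)^{-1}}\le\ell$ for all $i\in\mathcal I$. A union of stable families is stable, so every $\mathcal I$ has a largest stable subfamily, $\mathrm{core}_\ell(\mathcal I)$, which grows with $\mathcal I$. An index that violates the inequality lies in no stable subfamily. Hence the core is found by deleting violators one at a time.

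The algorithm applies this with $\psi_t=\psi(x_t)$ and $w_t=w_0(x_t)$. Its *trusted region* and its uncertainty score are
$$\mathcal G(\mathcal I,\ell)=\big\{x\text{ tame}:\|\psi(x)\|^2_{H(\mathrm{core}_\ell(\mathcal I))^{-1}}\le\ell\big\},$$
$$U(x,\mathcal I,\ell)=w_0(x)\,\mathbf 1\{x\text{ tame},\ x\notin\mathcal G(\mathcal I,\ell)\}.$$

**Algorithm 1** CoreLog

1. *Phase 1.* Play uniformly for $n$ rounds. Compute $\theta_0$ and $W$.
2. *Phase 2.* For $j=0,\dots,J$:
   - Set $\mathcal I=\emptyset$.
   - For $m$ rounds, play $A_t\in\arg\max_aU(\phi(S_t,a),\mathcal I,\ell_j)$, and add $t$ to $\mathcal I$ if the maximum is positive.
   - Set $\mathcal D_j=\mathrm{core}_{\ell_j}(\mathcal I)$ and $\mathcal G_j=\mathcal G(\mathcal I,\ell_j)$.
3. *Phase 3.* Play uniformly for $n$ rounds. Add round $t$ to every $\mathcal D_j$ for which $x_t\in\mathcal G_j$.
4. For each $j$, let $\hat\vartheta_j$ minimize $\mathcal L^\lambda$ to within $1/T$ on the data $(\psi(x_t),X_t)_{t\in\mathcal D_j}$.
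5. The *level* of $x$ is the largest $j$ with $x\in\mathcal G_j$. Set $\hat r(x)=\mu(\psi(x)^\top\hat\vartheta_j)$ if $x$ has level $j$, and $\hat r(x)=r_0(x)$ if it has no level.
6. Return $\hat\pi:s\mapsto\arg\max_a\hat r(\phi(s,a))$.

Apart from $J+2$ convex programs, the algorithm uses polynomially many arithmetic operations. The actions in Phases 2 and 3 do not depend on the rewards of those phases.

Cores only grow, so the decreasing-uncertainty argument of Zanette et al. (2021) and Liu et al. (2026a) applies. Combined with a potential bound for cores, it gives the following.

**Lemma 2 (Untrusted actions have small variance).** *For each $j$, w.h.p.,*
$$\mathsf M\big[w_0\mathbf 1\{\text{tame, not in }\mathcal G_j\}\big]\lesssim\frac{dL^2}{\ell_jT}.$$

The next lemma is the heart of the analysis. Stability is certified with the pilot's weights, which may be far too large on some points. The numbers $\eta_i$ below account for this.

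**Lemma 3 (Linearization).** *Fix $N\le T$ vectors with $\|\psi_i\|^2\le d$, and fix $\vartheta$ with $\|\vartheta\|^2\le T^7$. Let $X_i\sim\mathrm{Ber}(\mu(\psi_i^\top\vartheta))$ be independent and let $w_i=\dot\mu(\psi_i^\top\vartheta)$. Let $\ell\in[1/T,\ell_0]$ and $D\ge d$. Suppose there are $\eta_i\in[0,2]$ with $\sum_i\eta_i\le D$ such that every $\psi_i$ lies in*
$$\mathcal E=\{\psi:\|\psi\|^2_{\bar H^{-1}}\le3\ell\},\qquad\text{where }\bar H=\lambda I+\sum_i(w_i+\eta_i)\psi_i\psi_i^\top .$$
*If $\hat\vartheta$ minimizes $\mathcal L^\lambda$ to within $1/T$, then $\hat\vartheta=\vartheta+u+b$ for random vectors $u,b$ with these properties:*

*(a) For each fixed $\psi\in\mathcal E$, $\ \mathbb P(|\psi^\top u|>7\sqrt{\ell L})\le2e^{-4L}$.*

*(b) W.h.p., $\ \sum_ih^2\big(\mu(\psi_i^\top\vartheta),\mu(\psi_i^\top(\vartheta+b))\big)\lesssim L^3\ell D$.*

The noise $u$ is controlled pointwise, so maximizing it over $K$ actions costs only a logarithm. The remainder $b$ is controlled only on average, and its squared error loses a factor $K$ in the maximum. We will have $D\approx dK$, so this error is about $\ell dK^2/T$ at threshold $\ell$. By Lemma 2, the actions predicted at that threshold have variance about $d/(\ell T)$. The resulting reward error is the geometric mean of the two, namely $dK/T$ at every level.

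**Theorem 1 (CoreLog Simple Regret Bound).** *There is a universal constant $\mathfrak c$ such that, for all $\nu$, $\phi$ and $\theta_*$, with probability at least $1-\delta$,*
$$\mathfrak R(\hat\pi)\le\mathfrak c\left(L^2\sqrt{\frac{\sigma_*^2d}T}+L^4\frac{dK}T\right),\qquad L=\log(T/\delta).$$

The theorem also applies to large or infinite action sets that can be sampled.

**Corollary 1.** *Let the action sets be arbitrary, let $M\ge1$, and suppose the learner can sample from a reference policy $\pi_{\rm ref}$. Run CoreLog on $K=\lceil M\log T\rceil$ candidates drawn from $\pi_{\rm ref}(\cdot|s)$ for each context, both in training and in deployment. With probability at least $1-\delta$, every randomized policy $\pi$ with $\pi(\cdot|s)\le M\pi_{\rm ref}(\cdot|s)$ for all $s$ satisfies*
$$v(\pi)-v(\hat\pi)=\tilde{\mathcal O}\big(\sqrt{d/T}+dM/T\big).$$

### 3.2 Lower Bounds and the Value of Pure Exploration

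In this subsection $d,K\ge3$, $T\ge1$ is arbitrary, and $\mathfrak c>0$ is universal.

**Theorem 2 (Minimax Lower Bound).** *For every $\sigma^2\in(0,1/4]$ and every algorithm, some instance with $\sigma_*^2\le\sigma^2$ has*
$$\mathbb E\,\mathfrak R(\hat\pi)\ge\mathfrak c\min\Big\{1,\ \sqrt{\sigma^2d/T}+dK/T\Big\}.$$

**Theorem 3 (Separation).**

*(a) If an algorithm has cumulative regret at most $R$ on every instance, then on some instance $\mathbb E\,\mathfrak R(\hat\pi)\ge\mathfrak c\min\{1,dK/R\}$. Moreover, $R\ge\mathfrak c\min\{T,\sqrt{dKT}\}$.*

*(b) If an algorithm's actions do not depend on the rewards, then on some instance $\mathbb E\,\mathfrak R(\hat\pi)\ge\mathfrak c\min\{1,\sqrt{dK/T}\}$.*

Part (a) shows that no conversion of an algorithm with optimal cumulative regret can give Theorem 1. Part (b) shows that CoreLog's single intermediate look at the rewards cannot be dropped. It covers the reward-free designs MULin and SimpleLinTS of Liu et al. (2026a), combined with any estimator. After the features are normalized, the hard instances have parameter norm polynomial in $d$, $K$ and $T$. They lie in the regime where bounds involving $\kappa$ are vacuous.

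## 4 Conclusions

With $K$ actions and no norm bounds, the minimax simple regret of logistic contextual bandits is $\tilde\Theta(\min\{1,\sqrt{d/T}+dK/T\})$. It is attained efficiently with two batches, and it is polynomially smaller than what regret minimization can deliver. We have not optimized the logarithmic factors. It also remains to find the exact joint dependence on $K$ and $S$ when both are bounded.

## A More Related Work

Liu et al. (2026b) obtain the leading term $d/\sqrt{\kappa_*T}$ without contexts, with $\kappa$ in the lower-order term. Their matching lower bound uses $2^d$ actions, so it is consistent with Theorem 1. Dong et al. (2019) give norm-independent Bayesian bounds under geometric conditions, and show that large action sets can otherwise be exponentially hard.

Tension between simple and cumulative regret was studied by Bubeck et al. (2009) and, for general contextual classes, by Krishnamurthy et al. (2023). Erez et al. (2024) remove $K$ from the $1/\varepsilon^2$ term in bandit classification, where only one action per context is rewarded. We make no such sparsity assumption.

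Several of our tools are borrowed. Pruning high-leverage points goes back to Dunagan & Vempala (2004), and Ruan et al. (2021) use a related notion of core for linear designs. Fitting one estimator per uncertainty level follows Auer (2002). The proof of Lemma 1 uses bracketing (Wong & Shen, 1995) and barycentric spanners (Awerbuch & Kleinberg, 2008). Lemma 5 adapts the star-shaped instances of Foster et al. (2021).

## B Regret Analysis of CoreLog (Theorem 1)

Let $P$ be the law of $\phi(s,a)$ when $s\sim\nu$ and $a$ is uniform on $\mathcal A(s)$. Then $\mathsf M[f]\le K\int f\,dP$ for all $f\ge0$. The technical Lemmas 7–10 are in Appendix D.

### B.1 The Pilot (Lemma 1)

**Prediction error.** Condition on $x_1,\dots,x_n$. Let $p_{\theta,i}(y)$ be the probability of label $y$ at $x_i$ under $\theta$, and let $\bar p_{\theta,i}(y)$ be this number rounded up to a multiple of $1/n$. The array $\bar p_\theta$ is determined by the signs of the affine functions $x_i^\top\theta-\mu^{-1}(k/n)$, $1\le k<n$. By Lemma 9(a), it takes at most $(2n^2+1)^d$ values.

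For one such array, put $\bar h_i^2=\sum_y\big(\sqrt{\bar p_i(y)}-\sqrt{p_{\theta_*,i}(y)}\big)^2$. Since $\sum_y\bar p_i(y)\le1+2/n$,
$$\mathbb E\sqrt{\bar p_i(X_i)/p_{\theta_*,i}(X_i)}=\sum_y\sqrt{\bar p_i(y)\,p_{\theta_*,i}(y)}\le1+\frac1n-\frac{\bar h_i^2}2 .$$
By Markov's inequality and a union bound, w.h.p. every array satisfies
$$\frac12\sum_i\log\frac{\bar p_i(X_i)}{p_{\theta_*,i}(X_i)}\le CdL-\frac12\sum_i\bar h_i^2 .$$
For the array of $\theta_0$ the left side is at least $-1$. Also $\eta(x_i)\le2\bar h_i^2+4/n$, so $\sum_i\eta(x_i)\lesssim dL$. Lemma 10, with $\chi(x)=x$ and $b=\theta_0-\theta_*$, gives $\mathsf M[\eta]\lesssim dKL/T$.

**Tameness.** Among the sample points with $w_0\ge1/n$, choose a basis of their span with maximal volume. Let $Z$ be the set of linear combinations of this basis with coefficients in $[-1,1]$. By Cramer's rule, $Z$ contains all those sample points. By Cauchy–Schwarz, every point of $Z$ is tame.

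Thus $\{x:w_0(x)\ge1/n\}\setminus Z$ is a slab minus $Z$, and it contains no sample point. There are at most $(n+1)^d$ possible index sets for the basis. For each of them, condition on the indexed points and apply Lemma 9 to the remaining points, of which there are at least $n/2$, and to the class of all slabs $\{x:\dot\mu(x^\top\theta)\ge1/n\}$ minus $Z$. A union bound shows that, w.h.p., $P(w_0\ge1/n,\ \text{not tame})\lesssim dL/n$. The second claim follows.

**Norm.** Let $y_i=2X_i-1$. We have $\mathbb P(y_ix_i^\top\theta_*<-2L)\le e^{-2L}$, so w.h.p. no $i\le n$ has this property. Let $\Lambda$ be the largest value of $|x_i^\top\theta_*|$ among the points with $w_0(x_i)\ge1/n$. Suppose $\Lambda>2L$, attained at $i_0$. Then $y_{i_0}x_{i_0}^\top\theta_*=\Lambda$.

Move from $\theta_0$ to $\theta_0+\theta_*/\Lambda$. Each term of $\mathcal L^0$ is a decreasing 1-Lipschitz function of the margin $y_ix_i^\top\theta$, so it rises by at most $2L/\Lambda$. The margin of $i_0$ increases by one. The slope of its term is at least $\dot\mu$ in absolute value, so that term falls by at least $w_0(x_{i_0})/e\ge1/(3n)$.

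Near-optimality of $\theta_0$ gives $1/(3n)-2nL/\Lambda\le1/(6n)$. In all cases, therefore, $\Lambda\le12n^2L$, and $\|\vartheta\|^2\le n\Lambda^2\le T^7$. ∎

### B.2 Decreasing Uncertainty (Lemma 2)

Write $\Phi(\mathcal I)=\log\det(H(\mathcal I)/\lambda)$ and $w(\mathcal I)=\sum_{i\in\mathcal I}w_i$.

**Lemma 4 (Peeling).** *For any weighted family $\mathcal I$ with $\mathcal J=\mathrm{core}_\ell(\mathcal I)$, we have $\ell\,w(\mathcal I\setminus\mathcal J)\le\Phi(\mathcal I)-\Phi(\mathcal J)$.*

*Proof.* Deleting a violator $i$ multiplies the determinant of the current matrix $H$ by $1-w_i\|\psi_i\|^2_{H^{-1}}\le e^{-\ell w_i}$. ∎

*Proof of Lemma 2.* Condition on Phase 1. Fix $\ell=\ell_j$ and number the rounds of this level $1,\dots,m$. Let $\mathcal I_t$ be the family before round $t$, let $\mathcal J_t$ be its core, and let $\Delta_t=\Phi(\mathcal J_{t+1})-\Phi(\mathcal J_t)$.

Suppose $\mathcal J_{t+1}\ne\mathcal J_t$. Then $t\in\mathcal J_{t+1}$, since otherwise $\mathcal J_{t+1}$ would be a larger stable subfamily of $\mathcal I_t$. As $\mathcal J_t\subseteq\mathcal J_{t+1}\setminus\{t\}\subseteq\mathcal I_t$, the core of $\mathcal J_{t+1}\setminus\{t\}$ is $\mathcal J_t$. By Lemma 4, the new members other than $t$ have total weight at most $\Delta_t/\ell$.

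Round $t$ was added because $\|\psi_t\|^2_{H(\mathcal J_t)^{-1}}>\ell$. Hence $\Delta_t\ge\log(1+\ell w_t)\ge\ell w_t/2$, and so $\ell\,w(\mathcal J_{t+1}\setminus\mathcal J_t)\le3\Delta_t$. Summing over $t$ and applying Lemma 4 once more to $\mathcal I_{m+1}$ gives
$$\ell\sum_{t\le m}U(x_t,\mathcal I_t,\ell)=\ell\,w(\mathcal I_{m+1})\le3\Phi(\mathcal I_{m+1})\lesssim dL .$$

The conditional mean of $U(x_t,\mathcal I_t,\ell)$ is $\mathsf M[U(\cdot,\mathcal I_t,\ell)]$. This is nonincreasing in $t$, because the core grows. Lemma 8 now gives, w.h.p., $m\,\mathsf M[U(\cdot,\mathcal I_{m+1},\ell)]\lesssim dL/\ell$. Finally, $m\gtrsim T/L$. ∎

### B.3 Linearization (Lemma 3)

The idea is to replace the labels by smooth pseudo-labels that lead to the same optimization problem. The pseudo-labels are fitted almost exactly by $\vartheta+u$.

**Step 1: a core for the true weights.** Let $G$ be the core of $\{1,\dots,N\}$ for the true weights $w_i$ at threshold $1/(16L)$, and let $B$ be its complement. These sets are deterministic. Put $H=H(G)$ and $\omega=w(B)$.

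Let $\rho_k$ and $f_k$ be the eigenvalues and orthonormal eigenvectors of $H^{1/2}\bar H^{-1}H^{1/2}$. Since $\lambda I\preceq H\preceq\bar H\preceq3T^2I$, we have $T^{-11}\le\rho_k\le1$. Also
$$\Gamma:=\sum_k(1-\rho_k)=\operatorname{tr}\big(\bar H^{-1}(\bar H-H)\big)\le3\ell(D+\omega).$$
Lemma 4 and the inequality $\log(1/\rho)\le(1-\rho)(1+\log(1/\rho))$ give
$$\frac\omega{16L}\le\log\frac{\det\bar H}{\det H}=\sum_k\log\frac1{\rho_k}\le12L\Gamma\le36L\ell(D+\omega).$$
Since $\ell\le1/(1200L^2)$, this forces $\omega\le D$. Therefore
$$\Gamma\le6\ell D,\qquad\omega\lesssim L^2\ell D.\tag{1}$$

If $\ell D\le1/6$, then $\operatorname{tr}(\bar H^{-1}\sum_i\eta_i\psi_i\psi_i^\top)\le1/2$, so $H(\{1,\dots,N\})\succeq\bar H/2$. Every point then has leverage at most $6\ell\le1/(16L)$, and the whole family is stable. Thus
$$B\ne\emptyset\ \Longrightarrow\ \ell D>1/6.\tag{2}$$

**Step 2: the noise.** Let $\mu_i=\mu(\psi_i^\top\vartheta)$ and define
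$$\xi=\sum_{i\in G}(X_i-\mu_i)\psi_i,\qquad u=\bar H^{-1}\xi,\qquad u'=H^{-1}\xi .$$
For fixed $q$, the sum $q^\top\xi$ has variance at most $\|q\|_H^2$. By stability of $G$, its terms are bounded by $\|q\|_H/(4\sqrt L)$. Bernstein's inequality gives
$$\mathbb P\big(|q^\top\xi|>4\sqrt L\,\|q\|_H\big)\le2e^{-4L}.\tag{3}$$
For $\psi\in\mathcal E$, the vector $q=\bar H^{-1}\psi$ has $\|q\|_H^2\le3\ell$. This proves (a).

Now apply (3) to all $\bar H^{-1}\psi_i$, to $H^{-1}\psi_i$ for $i\in G$, and to all $H^{-1/2}f_k$. With $\zeta_k=f_k^\top H^{-1/2}\xi$, we have $H^{1/2}u'=\sum_k\zeta_kf_k$ and $H^{1/2}u=\sum_k\rho_k\zeta_kf_k$. So, w.h.p.,
$$\max_i|\psi_i^\top u|\le7\sqrt{\ell L}\le1,\quad\max_{i\in G}|\psi_i^\top u'|\le1,\quad\|u\|_H^2\le16dL,\quad\|u'-u\|_H^2\le16L\Gamma .\tag{4}$$

**Step 3: pseudo-labels.** Set $p_i=\mu_i+w_i\psi_i^\top u'$ for $i\in G$, and $p_i=X_i$ for $i\in B$. By (4), $p_i\in[0,1]$. Moreover,
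$$\sum_i(X_i-p_i)\psi_i=\xi-(H-\lambda I)u'=\lambda u'.$$
Hence $\mathcal L^\lambda(\theta)$ differs by a term independent of $\theta$ from
$$F(\theta)=\frac\lambda2\|\theta-u'\|^2+\sum_i\mathrm{kl}\big(p_i,\mu(\psi_i^\top\theta)\big).$$
In particular $F(\hat\vartheta)\le F(\vartheta+u)+1/T$. Let $\tilde\mu_i=\mu(\psi_i^\top(\vartheta+u))$. The triangle inequality for $h$ and the bound $h^2\le\mathrm{kl}$ yield
$$\sum_ih^2\big(\tilde\mu_i,\mu(\psi_i^\top\hat\vartheta)\big)\le2F(\vartheta+u)+2F(\hat\vartheta)\le4F(\vartheta+u)+2/T.\tag{5}$$

**Step 4: bounding $F(\vartheta+u)$.** The ridge term is at most $\lambda\|\vartheta\|^2+\|u-u'\|_H^2\lesssim L\ell D$, by (1), (4) and $1/T\le\ell$.

For $i\in G$, Lemma 7 gives
$$\mathrm{kl}(p_i,\tilde\mu_i)\le\frac{e\,(p_i-\tilde\mu_i)^2}{w_i}\lesssim w_i\big(\psi_i^\top(u'-u)\big)^2+w_i(\psi_i^\top u)^4 .$$
By (4), these terms sum to at most $C(L\Gamma+\ell L\cdot dL)\lesssim L^2\ell D$.

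For $i\in B$, Lemma 7(d) gives $\mathrm{kl}(X_i,\tilde\mu_i)\le e\,\mathrm{kl}(X_i,\mu_i)$. Let $q_i=\min\{\mu_i,1-\mu_i\}\le2w_i$. Considering $q_i\ge e^{-L}$ and $q_i<e^{-L}$ separately,
$$\mathbb E\,e^{\mathrm{kl}(X_i,\mu_i)/L}\le1+q_i^{1-1/L}\le1+eq_i+e^{1-L}.$$
By Markov's inequality, w.h.p. $\sum_{i\in B}\mathrm{kl}(X_i,\mu_i)\lesssim L\omega+L^2$. If $B$ is nonempty, this is $\lesssim L^3\ell D$ by (1) and (2). If $B$ is empty, the sum is zero.

Thus the right side of (5) is $\lesssim L^3\ell D$. Set $b=\hat\vartheta-\vartheta-u$ and shift both logits in each term of (5) by $-\psi_i^\top u$. By Lemma 7(d), this costs a factor at most $e^2$, which proves (b). ∎

### B.4 Proof of the Regret Bound

We use $\mathcal O(L)$ events that each hold w.h.p. Their total failure probability is $\mathcal O(L\delta/T)\le\delta$.

Condition on Phase 1 and on the conclusions of Lemma 1. Since $\eta(x_t)\le\max_a\eta(\phi(S_t,a))$, Lemma 8 shows that w.h.p.
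$$\sum_{t\text{ in Phases 2, 3}}\eta(x_t)\le D:=CdKL .$$

**Applying the lemmas at level $j$.** Given all contexts and actions of Phases 2 and 3, the sets $\mathcal D_j$ and $\mathcal G_j$ are fixed and the rewards are independent. Every point of $\mathcal D_j$ lies in $\mathcal G_j$.

Take $\eta_t=\eta(x_t)$ in Lemma 3. By Lemma 7(b), $w_*+\eta\ge w_0/3$, so $\bar H$ dominates one third of the core matrix that defines $\mathcal G_j$. Hence $\psi(\mathcal G_j)\subseteq\mathcal E$, and Lemma 3 gives $\hat\vartheta_j=\vartheta+u_j+b_j$.

By Lemma 3(a), Fubini's theorem and Markov's inequality, w.h.p. all contexts outside a set of $\nu$-measure $2Ke^{-2L}$ satisfy
$$|\psi(x)^\top u_j|\le7\sqrt{\ell_jL}\le1\quad\text{for all their features }x\in\mathcal G_j.\tag{6}$$

Let $g_j(x)=h^2\big(r(x),\mu(x^\top\theta_*+\psi(x)^\top b_j)\big)$ on $\mathcal G_j$, and $g_j=0$ elsewhere. Put $G_j(s)=\max_ag_j(\phi(s,a))$. The region $\mathcal G_j$ is fixed before Phase 3, so Lemma 10 applies to the Phase 3 sample with $\chi=\psi\mathbf 1_{\mathcal G_j}$. It is uniform in $b$, so it covers $b_j$. Together with Lemma 3(b), it gives a set $E_j$ of contexts, outside which (6) holds, with
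$$\nu(E_j)\lesssim\frac{dKL}T,\qquad\int_{E_j^c}G_j\,d\nu\lesssim\frac{L^4\ell_jdK^2}T.\tag{7}$$

Let $V_j(s)$ be the largest value of $w_*$ among the features of $s$ that have level $j$. For $j<J$, these features are tame and lie outside $\mathcal G_{j+1}$. Using $w_*\le3(w_0+\eta)$, Lemmas 1 and 2, and $\ell_j\le1/K$, we get
$$\int V_j\,d\nu\lesssim\frac{dL^2}{\ell_jT}.\tag{8}$$
For $j=J$ this is trivial, because $\ell_JT<2$.

**Pointwise error.** Let $E=\bigcup_jE_j$, and let $x$ be a feature of a context $s\notin E$. If $x$ has level $j$, then (6) and Lemma 7 give
$$\begin{aligned}|\hat r(x)-r(x)|&\le2w_*(x)|\psi(x)^\top u_j|+e\,\big|\mu(x^\top\theta_*+\psi(x)^\top b_j)-r(x)\big|\\&\lesssim\sqrt{w_*(x)\,\ell_jLV_j(s)}+\sqrt{V_j(s)G_j(s)}+G_j(s).\end{aligned}$$
If $x$ has no level, then $|\hat r(x)-r(x)|\le3(w_0(x)+\eta(x))$. Let $Y(s)$ be the largest value of $w_0+\eta$ among the features of $s$ with no level. Each of these is either not tame or outside $\mathcal G_0$, so Lemmas 1 and 2 give $\int Y\,d\nu\lesssim L^4dK/T$.

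Define
$$\alpha=L\sum_j\ell_jV_j,\qquad\beta=\mathbf 1_E+Y+\mathbf 1_{E^c}\sum_j\big(\sqrt{V_jG_j}+G_j\big).$$
Then every feature $x$ of every context $s$ satisfies
$$|\hat r(x)-r(x)|\lesssim\sqrt{w_*(x)\alpha(s)}+\beta(s).\tag{9}$$
By (8), $\int\alpha\,d\nu\lesssim L^4d/T$. By (7), (8) and Cauchy–Schwarz,
$$\int_{E^c}\sqrt{V_jG_j}\,d\nu\lesssim\sqrt{\frac{dL^2}{\ell_jT}\cdot\frac{L^4\ell_jdK^2}T}=\frac{L^3dK}T .$$
Since $J\lesssim L$ and $\sum_j\ell_j\le1/K$, it follows that $\int\beta\,d\nu\lesssim L^4dK/T$.

**Regret.** Fix $s$. Let $x_*$ and $\hat x$ be the features of $\pi^*(s)$ and $\hat\pi(s)$, and let $\Delta=r(x_*)-r(\hat x)$. The map $p\mapsto p(1-p)$ is 1-Lipschitz on $[0,1]$, so $w_*(\hat x)\le w_*(x_*)+\Delta$. Since $\hat\pi$ is greedy, (9) gives $\Delta\lesssim\sqrt{(w_*(x_*)+\Delta)\alpha}+\beta$. Hence
$$\Delta\lesssim\sqrt{w_*(x_*)\alpha}+\alpha+\beta .$$
Integrating over $s$ and applying Cauchy–Schwarz proves Theorem 1. ∎

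*Proof of Corollary 1.* Regard a context together with its candidates as a new context. By Theorem 1, it suffices to show that the best candidate has expected reward at least $v(\pi)-1/T$. Run rejection sampling for $\pi$ on the candidates. Each is accepted with probability $1/M$, and the first accepted one has law $\pi(\cdot|s)$. All are rejected with probability at most $e^{-K/M}\le1/T$. ∎

## C Lower Bounds (Theorems 2 and 3)

### C.1 The Hard Instances

Take $d_0=\lfloor d/3\rfloor$ disjoint blocks of three coordinates. Each block has its own finite set of contexts, and $\nu$ is uniform over all contexts. A *safe* action has feature $0$ and hence mean $1/2$. The other context-action pairs of a block are *risky*. We number them $i=1,2,\dots$ and give them the features $(1,i,i^2)$ in that block's coordinates.

The logits in a block can then be any quadratic in $i$, in particular
$$a_0+a_1(i-i_0)-\gamma(i-i_0)(i-i_0-1).$$
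As $\gamma\to\infty$, the means at $i_0$ and $i_0+1$ stay at prescribed values, while all other risky means tend to zero. So every table of means in which each block has at most two nonzero risky means, at consecutive indices, is a limit of logistic instances.

For fixed features, expected simple regret, cumulative regret and $\sigma_*^2$ are continuous in this finite table. It therefore suffices to prove the lower bounds for the limiting tables. Inverse-polynomial accuracy is enough, and it is achieved with $a_0,a_1,\gamma=\mathcal O(\log(2T))$. This gives the polynomial norm bound stated in Section 3.2. We may take the returned policy to be deterministic, by sampling its actions in advance.

**Lemma 5 (Needles).** *Let $Q\ge1$. Give each block $N=8\lceil8Q/(d_0k)\rceil$ contexts, each with $k\ge2$ risky actions and possibly a safe one. In each block, one risky pair, the needle, has mean $1$, and the other risky pairs have mean $0$. Suppose that on every such table an algorithm plays zero-mean pairs at most $Q$ times in expectation. Then on some such table*
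$$\mathbb E\,\mathfrak R(\hat\pi)\ge\frac1{8N}\gtrsim\min\{1,dk/Q\}.$$

*Proof.* Draw the needles independently and uniformly, and fix a block. Consider the *null run*, which shares all randomness with the real run but has no needle in this block. It is independent of that needle's position. Let $Z$ consist of the first $Nk/8$ distinct risky pairs of the block played in the null run, or all of them if there are fewer. Consider three events.

1. The needle lies in $Z$. This has probability at most $1/8$.
2. The policy returned by the null run selects the needle. This has probability at most $1/k\le1/2$.
3. The real run plays at least $Nk/8$ zero-mean pairs of the block. Averaged over blocks, this has probability at most $8Q/(d_0Nk)\le1/8$.

The two runs agree until the needle is played. Suppose none of the events occurs. If $|Z|=Nk/8$, the real run would play all of $Z$, which is event 3. So $Z$ contains every risky pair of the block played in the null run. The runs are then identical, and the returned policy misses the needle.

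Averaged over blocks, this has probability at least $1/4$. Each miss costs at least $1/2$ on a context of mass $1/(d_0N)$. Summing over the blocks proves the claim. ∎

**Lemma 6 (Close pairs).** *Give each block one context with $K$ risky actions. In each context, two designated consecutive actions have means $p$ and $p\pm\varepsilon$, and the others have mean $0$. Here $p\le1/2$ and $\varepsilon=\frac18\min\{p,\sqrt{p/N}\}$. Suppose that under every choice of signs, each action of mean $p\pm\varepsilon$ is played at most $N$ times in expectation. Then $\mathbb E\,\mathfrak R(\hat\pi)\ge\varepsilon/4$ for some choice of signs.*

*Proof.* This is Assouad's argument. By the chain rule and Lemma 7(a), flipping one sign changes the law of the interaction by at most $12N\varepsilon^2/p\le3/16$ in relative entropy. By Pinsker's inequality, the total variation is at most $1/2$. The flip changes the optimal action of that context. Under uniform signs, the policy therefore errs in each context with probability at least $1/4$, and each error costs at least $\varepsilon$. ∎

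### C.2 Proofs of the Theorems

*Proof of Theorem 2.* Apply Lemma 5 with $k=K$, no safe action and $Q=T$. The limiting tables have $\sigma_*^2=0$, and the lower bound is of order $\min\{1,dK/T\}$. If $\sigma^2\le d/T$, this proves the theorem.

Otherwise, also apply Lemma 6 with $p=\sigma^2/2$ and $N=T/d_0$. These tables have $\sigma_*^2<\sigma^2$, and the lower bound is of order $\sqrt{\sigma^2d/T}$. Take the larger of the two bounds. ∎

*Proof of Theorem 3.* (a) Apply Lemma 5 with a safe action and $k=K-1$. Each play of a zero-mean pair adds at least $1/2$ to the cumulative regret, so we may take $Q=\max\{1,2R\}$. This proves the first claim.

For the second, let the algorithm return the action rule it used in a uniformly random round. Its expected simple regret is then at most $R/T$. The first claim gives $R/T\gtrsim\min\{1,dK/R\}$, and so $R\gtrsim\min\{T,\sqrt{dKT}\}$.

(b) In the setting of Lemma 6, form $\lfloor K/2\rfloor$ disjoint pairs of consecutive actions in each context. Expected play counts do not depend on the means. So in each context we can designate a pair that is played at most $N=T/(d_0\lfloor K/2\rfloor)$ times in expectation. Apply Lemma 6 with $p=1/2$. ∎

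## D Technical Lemmas

**Lemma 7.** *Let $p\in[0,1]$, $q\in(0,1)$, $h=h(p,q)$, $z,z'\in\mathbb R$, $|t|\le1$ and $y\in\{0,1\}$.*

*(a) $h^2\le\mathrm{kl}(p,q)\le(p-q)^2/(q(1-q))$.*

*(b) $|p-q|\le3h\sqrt{q(1-q)}+h^2$. Consequently, both $|p-q|$ and $p(1-p)$ are at most $3(q(1-q)+h^2)$.*

*(c) $|\mu(z+t)-\mu(z)-\dot\mu(z)t|\le\dot\mu(z)t^2$.*

*(d) Adding $t$ to both $z$ and $z'$ changes each of $\dot\mu(z)$, $|\mu(z)-\mu(z')|$, $h(\mu(z),\mu(z'))$ and $\mathrm{kl}(y,\mu(z))$ by a factor at most $e$.*

*Proof.* Part (a) is the standard ordering of the Hellinger, Kullback–Leibler and $\chi^2$ divergences. For (b), assume $q\le1/2$ by symmetry. Then $|p-q|\le h(2\sqrt q+h)$ and $q\le2q(1-q)$. The consequence follows from the AM–GM inequality and $p(1-p)\le q(1-q)+|p-q|$.

For (d), the functions $\dot\mu$, $|(\sqrt\mu)'|$, $|(\sqrt{1-\mu})'|$ and $\log(1+e^{\pm z})$ all have 1-Lipschitz logarithms. For $\dot\mu$, this also bounds the left side of (c) by $\dot\mu(z)(e^{|t|}-1-|t|)\le\dot\mu(z)t^2$. ∎

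**Lemma 8.** *Let $Y_1,\dots,Y_N\in[0,1]$ be adapted, with conditional means $\bar Y_t$. W.h.p., $\sum_t\bar Y_t\le2\sum_tY_t+2L$ and $\sum_tY_t\le2\sum_t\bar Y_t+L$.*

*Proof.* On $[0,1]$ we have $e^{-y}\le1-y/2$ and $e^y\le1+2y$. So $\exp\sum_t(\bar Y_t/2-Y_t)$ and $\exp\sum_t(Y_t-2\bar Y_t)$ are supermartingales. Apply Markov's inequality. ∎

The next lemma collects two classical facts: the face count of a hyperplane arrangement, and the relative deviation bound of Vapnik and Chervonenkis (see Boucheron et al., 2005, Section 5).

**Lemma 9.** *(a) Any $N$ affine functions on $\mathbb R^d$ have at most $(2N+1)^d$ sign patterns in $\{-,0,+\}^N$.*

*(b) Let $P_n$ be the empirical measure of $n$ independent draws from $P$. Let $\mathcal C$ be a class of sets that cuts out at most $\Pi$ subsets of any $2n$ points. With probability at least $1-\delta'$, every $A\in\mathcal C$ satisfies $P(A)\le2P_n(A)+5\log(4\Pi/\delta')/n$.*

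A direct uniform convergence bound on the mean of the remainder would add an error of order $d/n$, which would bring back the factor $\sqrt K$. The last lemma places this error on a small set of contexts instead.

**Lemma 10 (From the sample to a fresh context).** *Let $\chi:\mathbb R^d\to\mathbb R^d$ be fixed, and let $x_1,\dots,x_n\sim P$ be independent. For $b\in\mathbb R^d$, put*
$$g_b(x)=h^2\big(r(x),\mu(x^\top\theta_*+\chi(x)^\top b)\big),\qquad G_b(s)=\max_ag_b(\phi(s,a)).$$
*W.h.p., for every $b$ there is a set $E_b$ of contexts with*
$$\nu(E_b)\lesssim\frac{dKL}n,\qquad\int_{E_b^c}G_b\,d\nu\le\frac1{n^2}+\frac{8K}n\sum_{i=1}^ng_b(x_i).$$

*Proof.* For fixed $x$ and $\tau$, the condition $g_b(x)\le\tau$ says that $\chi(x)^\top b$ lies in an interval. By Lemma 9(a), the sets $\{g_b>\tau\}$, $b\in\mathbb R^d$, cut out at most $(8n+1)^d$ subsets of any $2n$ points.

Apply Lemma 9(b) at each threshold $2^k/n^2\le2$, $k\ge0$. Rounding $\tau$ down to this grid shows that, w.h.p., for all $b$ and all $\tau\ge n^{-2}$,
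$$\nu(G_b>\tau)\le KP(g_b>\tau)\le2KP_n(g_b>\tau/2)+\epsilon,\qquad\epsilon=CdKL/n .$$

Let $\tau_b=\inf\{\tau\ge0:\nu(G_b>\tau)\le2\epsilon\}$ and $E_b=\{G_b>\tau_b\}$. By right-continuity, $\nu(E_b)\le2\epsilon$. For $n^{-2}\le\tau<\tau_b$ we have $\epsilon<\nu(G_b>\tau)/2$, so $\nu(G_b>\tau)\le4KP_n(g_b>\tau/2)$. Therefore
$$\int_{E_b^c}G_b\,d\nu\le\int_0^{\tau_b}\nu(G_b>\tau)\,d\tau\le\frac1{n^2}+8K\int g_b\,dP_n .\qquad∎$$
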